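# Sharp Budgets for Final-Value Prediction in Local Search Allocation: Trajectories and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-start methods for expensive black-box optimization must decide early which local searches to abandon. A recent approach extrapolates each trajectory of objective values and keeps the searches with the best predicted final value. We ask how early the trajectory of an actual optimizer determines that value, and whether the same evaluations could reveal it sooner. We answer both questions for quadratic basins of dimension $D$ and condition number $\kappa$, with exact evaluations. Let $\varepsilon_k=1/T_k(\frac{\kappa+1}{\kappa-1})$, where $T_k$ is the Chebyshev polynomial, and fix a relative error $\varepsilon\in(\varepsilon_k,\varepsilon_{k-1})$. Prediction from the trajectory of random-subspace descent takes $\Theta(D^{1-1/(2k-1)})$ iterations with the best step rule and predictor. Over all adaptive algorithms, it takes $\Theta(D^{1-1/k})$ evaluations. Identifying the best of $m$ basins costs $\Theta(m)$ times these amounts. Trajectories thus reveal the best basin before any appreciable progress is possible, but polynomially later than dedicated probing does.

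## 1 Introduction

Multimodal black-box functions are often optimized by starting several local searches and concentrating the budget on the promising ones. In high dimension this choice is difficult. A search needs on the order of $D$ evaluations to descend a fixed fraction of the way to its local minimum, so early best values mostly reflect the starting points.

Namura and Takemori (2026) address this difficulty with trajectory-aware best-arm identification (BAI). They fit a curve to the best-so-far values of each search, extrapolate it, and apply sequential halving to the predictions. Their analysis assumes that the expected trajectory is a combination of known power laws. In practice, the trajectory is produced by the objective and the optimizer, and two basins of different depth may produce nearly the same initial trajectory.

This raises the question studied here: *how long must a local search run before its trajectory determines its final value, and how much is lost by insisting on learning that value from a trajectory?*

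In this work, we settle the question up to constant factors for quadratic basins. No model is assumed for the trajectory. The required budget is a power of $D$ below one, and the exponent jumps at explicit accuracy thresholds. The thresholds are the same for trajectories and for unrestricted algorithms, but the exponents differ.

The contributions are the following.

- We give a predictor that uses $k+1$ values from a descent trajectory, and another that spends its evaluations on probing (Section 4).
- We prove that the first is optimal among random-subspace descent methods, whatever their step rule and even if their unsuccessful evaluations are retained (Section 5).
- We prove that the second is optimal among all adaptive algorithms, and derive matching BAI budgets for both classes (Section 5).
- We show that for general smooth strongly convex basins, any accuracy beyond the first threshold costs $\Omega(D)$ evaluations (Section 6).

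## 2 Related Works

### 2.1 High-Dimensional Derivative-Free Optimization

Search along random directions or subspaces is a standard way to handle large dimension (Stich, Müller, and Gärtner 2013; Nesterov and Spokoiny 2017; Cartis and Roberts 2023). Lower bounds for finding a near-minimizer are known with noise (Shamir 2013) and with exact values (Kerger 2026; Wu et al. 2026; Dorn et al. 2026). Our task is to estimate only the minimum value.

High-dimensional trajectories are known to concentrate for several random problem ensembles (Paquette et al. 2020; Benning 2025). Those results compute the trajectory from a known ensemble. We study the inverse problem, in which the fluctuations limit what can be inferred.

### 2.2 Non-Stationary Best-Arm Identification

BAI with improving arms has been analyzed under power-law models (Cella, Pontil, and Gentile 2021; Takemori, Umeda, and Gopalan 2024) and under shape constraints (Mussi et al. 2024). These works take the law of each loss sequence as given. Here the unknown is the objective function, and the learner also chooses the optimizer. Our allocation step is the standard halving scheme (Even-Dar, Mannor, and Mansour 2006; Karnin, Koren, and Somekh 2013).

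### 2.3 Sublinear Estimation of Optimal Values

The closest work is Kong and Valiant (2018). Extending Dicker (2014), they estimate the residual variance of linear regression from $o(D)$ independent samples by combining unbiased moment estimates with polynomial approximation. The exponent $1-1/k$ occurs in their upper bound, and our probing predictor adapts their idea. They also prove lower bounds of the form $D^{1-1/\log(1/\varepsilon)}$, which concern independent samples and do not cover adaptively chosen exact evaluations. The new results here are the trajectory exponent $1-1/(2k-1)$, the lower bound for adaptive evaluations, and the exact thresholds for every $\kappa$.

Hayashi and Yoshida (2016) estimate the minimum of a quadratic from a random submatrix. Their additive error scales with $D^2$ times entrywise bounds, and does not give a relative guarantee on our class. Related sublinear exponents occur in sketching Schatten norms (Li, Nguyen, and Woodruff 2014).

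Our proofs borrow two familiar devices: moment matching (Lepski, Nemirovski, and Spokoiny 1999; Wu and Yang 2016), and rotation invariance as a way to simplify queries (Li, Nguyen, and Woodruff 2014; Chewi et al. 2023).

## 3 Preliminaries

Fix $\kappa>1$. With the starting point placed at the origin, a *basin* is a function
$$
f(x)=f(0)+g^\top x+\tfrac12x^\top Hx,\qquad x\in\mathbb R^D,\qquad I\preceq H\preceq\kappa I,
$$
with unknown coefficients. Its minimizer is $x_*$, its minimum is $f_*$, and its *depth* is
$$
\Delta=f(0)-f_*=\tfrac12g^\top H^{-1}g .
$$
Evaluations of $f$ are exact.

### 3.1 Random-Subspace Descent

Fix an integer $b\ge1$ and put $x_0=0$. Iteration $i$ of a *descent method* has three steps.

1. A fresh matrix $U_i\in\mathbb R^{D\times b}$ with independent $\mathcal N(0,1)$ entries is drawn.
2. The method is shown $U_i^\top U_i$ and the whole function $s\mapsto f(x_i+U_is)$ on $\mathbb R^b$.
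3. Using everything shown so far and its own randomness, it picks $s_i$ such that $x_{i+1}=x_i+U_is_i$ satisfies $f(x_{i+1})\le f(x_i)$.

The *trajectory* is everything the method has been shown, together with its own choices. It determines all objective values, improving or not, but does not contain the ambient directions $U_i$.

This class includes random line search, elitist isotropic evolution strategies, and trust-region steps in fresh random subspaces. Any rule for adapting the step size or radius is allowed.

### 3.2 Chebyshev Polynomials

For $k\ge0$, define
$$
\varepsilon_k=\frac1{T_k\!\left(\frac{\kappa+1}{\kappa-1}\right)},\qquad
p_k(\lambda)=\varepsilon_k\,T_k\!\left(\frac{\kappa+1-2\lambda}{\kappa-1}\right).
$$
Then $p_k(0)=1$ and $|p_k|\le\varepsilon_k$ on $[1,\kappa]$. The zeros $\rho_1,\dots,\rho_k$ of $p_k$ lie in that interval, and $\varepsilon_k$ decreases from $1$ to $0$.

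## 4 Proposed Method

### 4.1 Prediction from the Trajectory

Choose a step size $0<h\le1/\kappa$ and an integer lag $1\le q\le D$. Run $kq$ iterations of
$$
x_{i+1}=x_i-h\,\bigl(u_i^\top\nabla f(x_i)\bigr)u_i,
$$
where $u_i$ is uniform on the unit sphere. This is a descent method with $b=1$. Central differences are exact for quadratics, so three evaluations per iteration suffice. With $\theta=2hq/D$, return
$$
\hat f_*=\sum_{j=0}^k\alpha_j f(x_{jq}),\qquad\text{where}\quad
\sum_{j=0}^k\alpha_jz^j=p_k\!\left(\frac{1-z}{\theta}\right).\tag{1}
$$
Equivalently, interpolate the $k+1$ values by $\beta_0+\sum_{s=1}^k\beta_s(1-\theta\rho_s)^j$ and report $\beta_0$.

### 4.2 Prediction by Probing

The second predictor takes $k$ Chebyshev steps with unbiased gradient estimates built from $n\ll D$ directions. Its iterates may be far worse than the starting point, but we use only one linear functional of the last iterate.

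**Algorithm 1 (Chebyshev probing).** The inputs are $k$ and $n$.

1. Set $z_0=0$.
2. For $\ell=1,\dots,k$, draw fresh $u_1,\dots,u_n\sim\mathcal N(0,I_D)$ and set
$$
z_\ell=z_{\ell-1}-\frac1{\rho_\ell n}\sum_{i=1}^n\frac{f(z_{\ell-1}+u_i)-f(z_{\ell-1}-u_i)}2\,u_i .
$$
3. Return $\hat f_*=f(0)+\frac14\bigl(f(z_k)-f(-z_k)\bigr)$.

This uses $2kn+3$ evaluations. Since $f(x)$ is determined by $f(0)$ and $f(\pm\delta x)$, doubling the cost confines all evaluations to an arbitrarily small trust region.

### 4.3 Sequential Halving with Either Predictor

Given $m$ basins, run rounds $r=1,\dots,\lceil\log_2m\rceil$. In round $r$, compute the median of $54r+1$ new predictions for each surviving basin. Keep the half with the smallest medians, rounding up. With predictor (1), each new prediction starts from the current iterate, so no search is restarted.

## 5 Theoretical Analysis

This section shows that each predictor is optimal in its class. Proofs are in Appendix A. Statements hold for all sufficiently large $D$. Constants may depend on $k,\kappa,\varepsilon,b$, but not on $D$ or $m$.

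### 5.1 Objective and Evaluation Metric

A predictor is *$\varepsilon$-accurate* if, on every basin,
$$
\Pr\bigl[\,|\hat f_*-f_*|\le\varepsilon\Delta\,\bigr]\ge2/3 .
$$
Let $N_{\rm traj}(\varepsilon)$ be the least number of iterations for which some descent method and some function of its trajectory are $\varepsilon$-accurate. Let $N_{\rm any}(\varepsilon)$ be the least number of evaluations for an arbitrary adaptive randomized algorithm.

Basins $f^{(1)},\dots,f^{(m)}$ are *$\varepsilon$-separated* if some $j_*$ satisfies
$$
f_*^{(j_*)}+\varepsilon\Delta^{(j_*)}<f_*^{(j)}-\varepsilon\Delta^{(j)}\qquad\text{for all }j\ne j_* .
$$
The BAI task is to output $j_*$ with probability at least $2/3$ on every such instance, allocating the budget adaptively.

### 5.2 A Standard Limit on Progress

The following familiar type of bound provides the baseline.

**Proposition 5.1.** Rotate any basin uniformly at random about its starting point. Every algorithm that evaluates $N\le D$ points $x_1,\dots,x_N$ satisfies
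$$
\mathbb E\bigl[f(0)-\min_if(x_i)\bigr]\le\kappa\Delta N/D .
$$

### 5.3 Main Theoretical Results

We first bound the errors of the two predictors.

**Proposition 5.2.** Let $k\ge1$.

(a) With $C$ depending only on $k$ and $\kappa$, predictor (1) satisfies
$$
|\mathbb E\hat f_*-f_*|\le(\varepsilon_k+Ch)\Delta,\qquad
\operatorname{Var}\hat f_*\le Ch^{-2k}\frac{D^{2k-2}}{q^{2k-1}}\Delta^2 .
$$

(b) For $n\le D$, Algorithm 1 satisfies
$$
|\mathbb E\hat f_*-f_*|\le\varepsilon_k\Delta,\qquad
\operatorname{Var}\hat f_*\le(3\kappa^2)^k\frac{D^{k-1}}{n^k}\Delta^2 .
$$

For the converse, call distributions $\pi^+,\pi^-$ on basins with $f(0)=0$ an *$\varepsilon$-pair* if, for some number $\beta$,
$$
(1-\varepsilon)\Delta>\beta\quad\pi^+\text{-a.s.},\qquad(1+\varepsilon)\Delta<\beta\quad\pi^-\text{-a.s.}
$$
A procedure *confuses* the pair if its output laws under $\pi^+$ and $\pi^-$ are within $1/20$ in total variation.

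**Proposition 5.3.** Let $k\ge1$ and $0<\varepsilon<\varepsilon_k$. There is $c>0$ such that:

(a) some $\varepsilon$-pair is confused by every procedure that sees only a descent trajectory of at most $cD^{1-1/(2k+1)}$ iterations;

(b) some $\varepsilon$-pair is confused by every algorithm that makes at most $cD^{1-1/(k+1)}$ evaluations.

Together these give the main result.

**Theorem 5.4.** Let $k\ge2$ and $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$. Then
$$
N_{\rm traj}(\varepsilon)=\Theta\bigl(D^{1-\frac1{2k-1}}\bigr),\qquad
N_{\rm any}(\varepsilon)=\Theta\bigl(D^{1-\frac1k}\bigr).
$$
For $\varepsilon>\varepsilon_1=\frac{\kappa-1}{\kappa+1}$, both are $O(1)$.

**Theorem 5.5.** Let $k\ge2$, $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$ and $m\ge2$. The optimal total budget for BAI among $m$ $\varepsilon$-separated basins is $\Theta(mD^{1-1/(2k-1)})$ with descent trajectories and $\Theta(mD^{1-1/k})$ with unrestricted evaluations. The method of Section 4.3 attains both.

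For example, $\kappa=4$ gives the following orders.

| Relative error $\varepsilon$ | Trajectory | Unrestricted |
|---|---|---|
| $(3/5,\ 1)$ | $1$ | $1$ |
| $(9/41,\ 3/5)$ | $D^{2/3}$ | $D^{1/2}$ |
| $(27/365,\ 9/41)$ | $D^{4/5}$ | $D^{2/3}$ |
| $(81/3281,\ 27/365)$ | $D^{6/7}$ | $D^{3/4}$ |

All these budgets are $o(D)$, so by Proposition 5.1 the final value is predictable while the achievable progress is still negligible. Moreover, $k+1$ values at accepted iterates are as good as the complete trajectory, up to a constant in the budget. This supports the decision of Namura and Takemori to discard non-improving samples.

The exponents have a simple interpretation. The moments $g^\top H^jg$ with $j<k$ determine $\Delta$ to relative error $\varepsilon_k$, and no better. After $N$ steps, moment $j$ affects an observation by about $(N/D)^j$ under descent and by $(N/D)^{j/2}$ under probing. It becomes visible when this effect exceeds $N^{-1/2}$.

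## 6 Extension to Non-Quadratic Basins

Both predictors infer the curvature along the way to the minimum from the curvature near the start. Some assumption linking the two is necessary.

**Proposition 6.1.** Let $0<\varepsilon<\varepsilon_1$. An algorithm that is $\varepsilon$-accurate on all $1$-strongly convex functions with $\kappa$-Lipschitz gradient needs $\Omega(D)$ evaluations.

## 7 Conclusions

We determined how early the minimum of a high-dimensional quadratic basin can be predicted. Extrapolating a descent trajectory reaches any fixed relative accuracy with a sublinear budget. Beyond the first accuracy threshold, probing does so polynomially sooner. An allocator can therefore gain by spending its selection phase on evaluations that are not meant to improve the objective.

## References

- Anderson, G., Guionnet, A., and Zeitouni, O. 2010. *An Introduction to Random Matrices*. Cambridge.
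- Benning, F. 2025. A distributional view of high dimensional optimization. arXiv:2507.16315.
- Cartis, C., and Roberts, L. 2023. Scalable subspace methods for derivative-free nonlinear least-squares optimization. *Math. Program.*
- Cella, L., Pontil, M., and Gentile, C. 2021. Best model identification: A rested bandit formulation. *ICML*.
- Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. 2023. Query lower bounds for log-concave sampling. *FOCS*.
- Dicker, L. 2014. Variance estimation in high-dimensional linear models. *Biometrika*.
- Dorn, Y., et al. 2026. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
- Even-Dar, E., Mannor, S., and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Hayashi, K., and Yoshida, Y. 2016. Minimizing quadratic functions in constant time. *NIPS*.
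- Johansson, K. 1998. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.*
- Karnin, Z., Koren, T., and Somekh, O. 2013. Almost optimal exploration in multi-armed bandits. *ICML*.
- Kerger, P. 2026. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335.
- Kong, W., and Valiant, G. 2018. Estimating learnability in the sublinear data regime. *NeurIPS*.
- Lepski, O., Nemirovski, A., and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*.
- Li, Y., Nguyen, H., and Woodruff, D. 2014. On sketching matrix norms and the top singular vector. *SODA*.
- Muirhead, R. 1982. *Aspects of Multivariate Statistical Theory*. Wiley.
- Mussi, M., et al. 2024. Best arm identification for stochastic rising bandits. *ICML*.
- Namura, N., and Takemori, S. 2026. Trajectory-aware best-arm identification for local search allocation in Bayesian optimization and beyond. arXiv:2605.31050.
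- Nesterov, Y., and Spokoiny, V. 2017. Random gradient-free minimization of convex functions. *Found. Comput. Math.*
- Paquette, C., van Merriënboer, B., Paquette, E., and Pedregosa, F. 2020. Halting time is predictable for large models. arXiv:2006.04299.
- Shamir, O. 2013. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- Stich, S., Müller, C., and Gärtner, B. 2013. Optimization of convex functions with random pursuit. *SIAM J. Optim.*
- Takemori, S., Umeda, Y., and Gopalan, A. 2024. Model-based best arm identification for decreasing bandits. *AISTATS*.
- Wu, W., et al. 2026. Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728.
- Wu, Y., and Yang, P. 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.

## Appendix A. Detailed Theoretical Assumptions and Proofs

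### A.1 Formal Assumptions and Cited Facts

Procedures are measurable, are defined on all answer sequences, and obey their budget on all of them. Step rules satisfy the descent condition on every input; replace an undefined or offending step by zero. In total-variation bounds we fix the procedure's random seed, since the bounds are uniform in it. Matrix norms are spectral unless marked otherwise.

We use two standard facts.

**(F1)** A $b\times b$ Wishart matrix $A$ with $\nu\ge b$ degrees of freedom and identity scale has density proportional to $(\det A)^{(\nu-b-1)/2}e^{-\operatorname{tr}A/2}$. For a unit vector $z$, the variable $1/(z^\top A^{-1}z)$ is $\chi^2_{\nu-b+1}$ (Muirhead 1982, Section 3.2). Hence, for $\nu>b+3$, the first two moments of $z^\top A^{-1}z$ are $\frac1{\nu-b-1}$ and $\frac1{(\nu-b-1)(\nu-b-3)}$.

**(F2)** Let $W\sim\mathrm{GOE}(n)$, the symmetric matrix with density proportional to $e^{-n\operatorname{tr}W^2/4}$. Then $\|W\|\to2$ in probability. For each polynomial $P$, the variable $\operatorname{tr}P(W)-n\int P\,d\mu_{\rm sc}$ is bounded in probability, where $\mu_{\rm sc}$ is the semicircle law on $[-2,2]$ (Johansson 1998; Anderson, Guionnet, and Zeitouni 2010, Chapter 2).

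### A.2 Accuracy of the Predictors

**Proof of Proposition 5.2(a).** Put $e_i=x_i-x_*$, so that $e_{i+1}=(I-hu_iu_i^\top H)e_i$. Since the method descends, $\|e_i\|^2\le2\Delta$.

For symmetric $A$, the identity $\mathbb E[uu^\top Auu^\top]=\frac{2A+(\operatorname{tr}A)I}{D(D+2)}$ gives
$$
\mathbb E[e_{i+1}^\top Ae_{i+1}\mid e_i]=e_i^\top\mathcal T(A)e_i,\qquad
\mathcal T=\mathrm{Id}-\tfrac{2h}D(\mathcal L_0-h\mathcal L_1),
$$
where
$$
\mathcal L_0A=\frac{HA+AH}2,\qquad
\mathcal L_1A=\frac{H\bigl(2A+(\operatorname{tr}A)I\bigr)H}{2(D+2)} .
$$
In the operator norm induced by the spectral norm, $\|\mathcal L_0\|\le\kappa$ and $\|\mathcal L_1\|\le\kappa^2/2$. Thus $\|\mathcal T^l\|\le C$ for $l\le kD$. Since $\theta\le2h$, the binomial expansion shows that $\mathcal M=(\mathrm{Id}-\mathcal T^q)/\theta$ satisfies $\|\mathcal M-\mathcal L_0\|\le Ch$.

Because $\sum_j\alpha_j=1$,
$$
\mathbb E\hat f_*-f_*=\tfrac12e_0^\top\bigl[p_k(\mathcal M)H\bigr]e_0
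=\tfrac12e_0^\top p_k(H)He_0+O(h\Delta).
$$
The first term has absolute value at most $\varepsilon_k\Delta$.

For the variance, fix $i\le kq$. The Doob martingale of $f(x_i)-f_*$ is $\frac12e_l^\top\mathcal T^{i-l}(H)e_l$. With $A=\mathcal T^{i-l-1}(H)$, its conditional variance at step $l$ is at most the conditional second moment of
$$
\tfrac12\bigl(e_{l+1}^\top Ae_{l+1}-e_l^\top Ae_l\bigr)
=-h(u_l^\top He_l)(u_l^\top Ae_l)+\tfrac{h^2}2(u_l^\top He_l)^2\,u_l^\top Au_l .
$$
This moment is at most $C\Delta^2/D^2$, because $\mathbb E(u^\top z)^4\le3\|z\|^4/D^2$. Hence $\operatorname{Var}f(x_i)\le Cq\Delta^2/D^2$. The claim follows from $|\alpha_j|\le C\theta^{-k}$. ∎

**Proof of Proposition 5.2(b).** Let $r_\ell=g+Hz_\ell$. Then $\hat f_*-f_*=\frac12g^\top H^{-1}r_k$ and
$$
r_\ell=(I-H/\rho_\ell)r_{\ell-1}-\rho_\ell^{-1}H\zeta_\ell,\qquad
\zeta_\ell=\Bigl(\tfrac1n\sum_iu_iu_i^\top-I\Bigr)r_{\ell-1}.
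$$
Given the past, $\zeta_\ell$ is centered with covariance
$$
\tfrac1n\bigl(\|r_{\ell-1}\|^2I+r_{\ell-1}r_{\ell-1}^\top\bigr)\preceq\tfrac2n\|r_{\ell-1}\|^2I .
$$
Therefore $\mathbb Er_k=p_k(H)g$, which bounds the bias. With $K=3\kappa^2D/n$, we also obtain $\mathbb E\|r_\ell\|^2\le K^\ell\|g\|^2$. The $\zeta_\ell$ are uncorrelated, so unrolling the recursion gives
$$
\operatorname{Var}\hat f_*\le\frac{\|g\|^4}{2n}\sum_{\ell=1}^k\kappa^{2(k-\ell)}K^{\ell-1}
\le\frac{3\|g\|^4K^{k-1}}{4n}\le\frac{K^k\Delta^2}D .
$$
The last step uses $\|g\|^2\le2\kappa\Delta$. ∎

### A.3 Two Lemmas

**Lemma A.1.** Let $k\ge1$ and $0<\varepsilon<\varepsilon_k$. There are $1<\lambda_0<\dots<\lambda_k<\kappa$ and probability vectors $w^+,w^-$ with positive entries such that
$$
\sum_a(w_a^+-w_a^-)\lambda_a^j=0\qquad(0\le j<k),\tag{2}
$$
and $\Delta^\pm=\frac12\sum_aw_a^\pm/\lambda_a$ satisfy $(1-\varepsilon)\Delta^+>(1+\varepsilon)\Delta^-$.

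*Proof.* Choose a closed subinterval of $(1,\kappa)$ whose degree-$k$ Chebyshev polynomial $p$, normalized by $p(0)=1$, has sup norm $\varepsilon'>\varepsilon$ there. Let $\lambda_a$ be its extreme points, so that $p(\lambda_a)=(-1)^a\varepsilon'$.

Let $c_a\propto\prod_{a'\ne a}|\lambda_a-\lambda_{a'}|^{-1}$ sum to one. The functional $P\mapsto\sum_a(-1)^ac_aP(\lambda_a)$ is a multiple of the $k$th divided difference, so it vanishes on polynomials of degree below $k$. Applying it to $(1-p(\lambda))/\lambda$ gives
$$
\sum_a(-1)^ac_a/\lambda_a=\varepsilon'S,\qquad S=\sum_ac_a/\lambda_a .
$$
Take $w_a^\pm=c_a(1\pm\vartheta(-1)^a)$ with $\varepsilon/\varepsilon'<\vartheta<1$. Then (2) holds and $\Delta^\pm=S(1\pm\vartheta\varepsilon')/2$, which gives the inequality. ∎

Identify $\mathbb R^i$ with the first $i$ coordinates of $\mathbb R^D$.

**Lemma A.2.** Let $F$ be a random continuous function whose law is invariant under orthogonal changes of variable. The answers received by a deterministic algorithm making $N\le D$ evaluations have the law of $\Psi(F|_{\mathbb R^N})$. The map $\Psi$ depends only on the algorithm and returns a list of values taken by its argument.

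*Proof.* Put $O_0=I$. Given the $i$th query $x_i$, choose measurably an orthogonal $G_i$ that fixes $\mathbb R^{i-1}$ pointwise and satisfies $z_i:=G_i^\top O_{i-1}^\top x_i\in\mathbb R^i$. Set $O_i=O_{i-1}G_i$ and $F_i=F\circ O_i$.

Both $G_i$ and $z_i$ are functions of the earlier answers, and the $i$th answer equals $F_l(z_i)$ for every $l\ge i$. The first $l$ answers are thus a function of $F_l|_{\mathbb R^l}$. It remains to show that each $F_i$ has the law of $F$.

Assume this for $F_{i-1}$. Let $Z$ be an independent Haar element of the orthogonal group fixing $\mathbb R^{i-1}$ pointwise. Replacing $F_{i-1}$ by $F_{i-1}\circ Z$ changes neither its law nor $G_i$. So $F_i$ has the law of $F_{i-1}\circ(ZG_i)$. Since $ZG_i$ is again Haar and independent of $F_{i-1}$, the induction is complete. ∎

### A.4 Lower Bound for Trajectories

**Proof of Proposition 5.3(a).** Take $\lambda_a,w^\pm$ from Lemma A.1. Split $\mathbb R^D$ into $k+1$ orthogonal subspaces of dimensions $d_a\ge\lfloor D/(k+1)\rfloor$, with projections $\Pi_a$. Let $H=\sum_a\lambda_a\Pi_a$ and $f(0)=0$, and choose $g^\pm$ with $\|\Pi_ag^\pm\|^2=w_a^\pm$. These two basins form an $\varepsilon$-pair.

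Let $N=\lfloor cD^{2k/(2k+1)}\rfloor$ with $c\le1$, and put $\tau=N/D=o(1)$. We compare both trajectory laws with one reference law. The constants below do not depend on $c$ or on the step rule.

*Step 1: a finite-dimensional recursion.* Let $w_{i,a}=\|\Pi_a\nabla f(x_i)\|^2$ and $R_{i,a}=U_i^\top\Pi_aU_i$. Let $\xi_{i,a}\in\mathbb R^b$ be $U_i^\top$ applied to the unit vector along $\Pi_a\nabla f(x_i)$. If that projection vanishes, use any unit vector in the subspace.

The pairs $(\xi_{i,a},R_{i,a})$ are independent over $i$ and $a$. We have $\xi_{i,a}\sim\mathcal N(0,I_b)$ and $R_{i,a}=\xi_{i,a}\xi_{i,a}^\top+A_{i,a}$, where $A_{i,a}$ is an independent Wishart matrix with $d_a-1$ degrees of freedom.

The gradient and Hessian shown at iteration $i$ are
$$
\gamma_i=\sum_a\sqrt{w_{i,a}}\,\xi_{i,a},\qquad B_i=\sum_a\lambda_aR_{i,a},
$$
and $U_i^\top U_i=\sum_aR_{i,a}$. The trajectory is therefore a function of the *observations* $(\gamma_i,(R_{i,a})_a)_{i<N}$. The hidden state evolves by
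$$
w_{i+1,a}=w_{i,a}+2\lambda_a\sqrt{w_{i,a}}\,s_i^\top\xi_{i,a}+\lambda_a^2s_i^\top R_{i,a}s_i .\tag{3}
$$

*Step 2: decoupling.* Let $A$ be Wishart with $\nu$ degrees of freedom. For fixed $\xi$, (F1) and $\log(1+x)\ge x-x^2/2$ give
$$
\mathrm{KL}(\xi\xi^\top+A\,\|\,A)
=\frac{\|\xi\|^2}2-\frac{\nu-b-1}2\,\mathbb E\log(1+\xi^\top A^{-1}\xi)
\le\frac{\|\xi\|^4}{4(\nu-b-3)} .
$$
By Pinsker's inequality, we may replace every $R_{i,a}$ by $A_{i,a}$ at a total-variation cost of $C\sqrt\tau$. We read $\sqrt w$ as $\sqrt{\max(w,0)}$, so that the recursion stays defined. From now on the $R$'s are independent of the $\xi$'s.

*Step 3: a reference law.* Write $|w|=\sum_aw_a$. Define a filter, computed from the observations alone, by $\bar w_0=w^+$ and
$$
\bar w_{i+1,a}=\bar w_{i,a}+2\lambda_a\frac{\bar w_{i,a}}{|\bar w_i|}s_i^\top\gamma_i+\lambda_a^2s_i^\top R_{i,a}s_i .\tag{4}
$$
Let $\omega=\frac12\min_{a,\pm}w_a^\pm$, and stop the filter the first time $\|\bar w_i-\bar w_0\|_1>\omega$. Put $V_i=|\bar w_i|$ before that time and $V_i=1$ from then on. Under the reference law $Q$, draw $\gamma_i\sim\mathcal N(0,V_iI_b)$ given the past, together with independent Wishart matrices $R_{i,a}$.

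Now fix either initial state $w_0=w^\pm$, using the same filter in both cases. Let $\sigma$ be the first time that the filter stops or $\|w_i-w_0\|_1>\omega$. For $i<\sigma$, both vectors have positive entries and $|w_i|,|\bar w_i|\in[\frac12,\frac32]$.

The descent condition $s_i^\top\gamma_i+\frac12s_i^\top B_is_i\le0$ implies
$$
\|s_i\|\le2\|B_i^{-1}\|\,\|\gamma_i\|,\qquad s_i^\top R_{i,a}s_i\le2\|s_i\|\,\|\gamma_i\| .
$$
Also $\|B_i^{-1}\|\le\operatorname{tr}R_{i,0}^{-1}$, which has second moment $O(D^{-2})$ by (F1). Put $X_i=\|s_i\|\sum_a\|\xi_{i,a}\|$, and let $\mathbb E_i$ condition on all variables drawn before iteration $i$. Then
$$
\mathbb E_iX_i^2\le C/D^2\qquad\text{on }\{i<\sigma\}.\tag{5}
$$
On this event the increments in (3) and (4) have absolute value at most $CX_i$. Markov's inequality gives $\Pr[\sigma\le N]\le C\tau$.

*Step 4: the filter tracks both basins.* For $i<\sigma$, put
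$$
\zeta_{i,a}=\sqrt{w_{i,a}}\,\xi_{i,a}-\frac{w_{i,a}}{|w_i|}\gamma_i .
$$
Given the past, this vector is centered, jointly Gaussian with $\gamma_i$, and uncorrelated with it. By Step 2, it is independent of the current observation, and hence of $s_i$.

Let $\delta_{i,j}=\sum_a\lambda_a^j(w_{i,a}-\bar w_{i,a})$. Subtracting (4) from (3) gives
$$
\delta_{i+1,j}-\delta_{i,j}
=2s_i^\top\gamma_i\sum_a\lambda_a^{j+1}\Bigl(\frac{w_{i,a}}{|w_i|}-\frac{\bar w_{i,a}}{|\bar w_i|}\Bigr)
+2\sum_a\lambda_a^{j+1}s_i^\top\zeta_{i,a}.
$$
The first term has absolute value at most $CX_i(|\delta_{i,j+1}|+|\delta_{i,0}|)$. The second is a martingale difference of absolute value at most $CX_i$.

Let $E_j=\max_{i\le N}\|\delta_{i\wedge\sigma,j}\|_{L^2}$. By (5), $E_j\le C$ for $j\le k$. By (2), $\delta_{0,j}=0$ for $j<k$. Apply (5), using Minkowski's inequality for the first terms and orthogonality for the second. This yields
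$$
E_j\le C\tau(E_{j+1}+E_0)+C\sqrt N/D\qquad(j<k).
$$
Iterating, and absorbing the term $C\tau E_0$ into the left side, gives
$$
E_0\le C\bigl(\tau^k+\sqrt N/D\bigr).
$$

*Step 5: conclusion.* From time $\sigma$ onward, generate the observations by the rule of $Q$. This changes their law by at most $C\tau$ in total variation. By the chain rule and convexity, the divergence of the modified law from $Q$ is at most
$$
\sum_{i<N}\mathbb E\Bigl[\mathbf 1_{i<\sigma}\,\mathrm{KL}\bigl(\mathcal N(0,|w_i|I_b)\,\|\,\mathcal N(0,|\bar w_i|I_b)\bigr)\Bigr]
\le CNE_0^2\le C(N\tau^{2k}+\tau^2).
$$
Both original laws are therefore within $C(\sqrt\tau+\sqrt N\tau^k)$ of $Q$. Since $N\tau^{2k}\le c^{2k+1}$, a small enough $c$ proves the claim. ∎

### A.5 Lower Bound for All Algorithms

**Proof of Proposition 5.3(b).** Take $\lambda_a,w^\pm$ from Lemma A.1. Draw independent $v_0,\dots,v_k\sim\mathcal N(0,I_D/D)$ and $W\sim\mathrm{GOE}(D)$. Set $f(0)=0$ and
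$$
H=\lambda_0I+\eta W+\sum_a(\lambda_a-\lambda_0)v_av_a^\top,\qquad
g^\pm=\sum_a\sqrt{w_a^\pm}\,v_a .
$$
If the $v_a$ were orthonormal and $\eta=0$, the spectrum would lie in $[\lambda_0,\lambda_k]$ and the depth would be $\Delta^\pm$. The Gram matrix of the $v_a$ tends to the identity, and $\|W\|\le3$ with probability tending to one. So for a small fixed $\eta>0$, conditioning on events of probability $1-o(1)$ produces an $\varepsilon$-pair. It suffices to compare the unconditioned laws.

*Step 1: restriction.* Let $n=\lfloor cD^{k/(k+1)}\rfloor$ with $c\le1$. Both laws are orthogonally invariant, so by Lemma A.2 we need only compare the restrictions to $\mathbb R^n$. Put $t=\eta^{-1}\sqrt{n/D}=o(1)$ and $t_a=t(\lambda_a-\lambda_0)\ge0$. After shifting, rescaling and renaming, the restriction is equivalent to the pair
$$
Y=W+\sum_at_av_av_a^\top,\qquad g^\pm=\sum_a\sqrt{w_a^\pm}\,v_a,
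$$
where now $W\sim\mathrm{GOE}(n)$ and $v_a\sim\mathcal N(0,I_n/n)$. The joint law of $Y$ and the $v_a$ does not depend on the sign.

Define polynomials $P_j$ by $(1-zy+z^2)^{-1}=\sum_jz^jP_j(y)$. These are rescaled Chebyshev polynomials of the second kind, so $P_0=1$ and $\int P_j\,d\mu_{\rm sc}=0$ for $j\ge1$. Consider the event
$$
\mathcal G=\bigl\{\|Y\|\le3\ \text{ and }\ |\operatorname{tr}P_j(Y)|\le\sqrt n\ \text{ for }1\le j<k\bigr\}.
$$
The nuclear norm of $Y-W$ tends to zero in probability. Hence so does $\operatorname{tr}Y^l-\operatorname{tr}W^l$ for each fixed $l$, and (F2) gives $\Pr[\mathcal G]\to1$.

Fix $Y\in\mathcal G$ and let $\Gamma_a=((1+t_a^2)I-t_aY)^{-1}$. For large $D$ its spectrum lies in $[\frac12,2]$, and Taylor's theorem gives
$$
\Bigl\|\Gamma_a-\sum_{j<k}t_a^jP_j(Y)\Bigr\|\le Ct^k.\tag{6}
$$
In particular, $|\frac1n\operatorname{tr}\Gamma_a-1|\le C(t/\sqrt n+t^k)$.

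*Step 2: the posterior is nearly Gaussian.* Given $Y$, the density of $(v_a)_a$ is proportional to
$$
\exp\Bigl(-\frac n2\sum_a\|v_a\|^2+\frac n2\sum_at_av_a^\top Yv_a-\frac n4\sum_{a,a'}t_at_{a'}(v_a^\top v_{a'})^2\Bigr).
$$
Substituting $\|v_a\|^4=(\|v_a\|^2-1)^2+2\|v_a\|^2-1$, this density becomes $\varphi e^{-J}/\mathbb E_\varphi e^{-J}$. Here $\varphi$ is the density of $\bigotimes_a\mathcal N(0,\Gamma_a/n)$, and
$$
J=\frac n4\sum_{a,a'}t_at_{a'}\bigl(v_a^\top v_{a'}-\mathbf 1_{a=a'}\bigr)^2\ge0 .
$$
Both the posterior density and $\varphi$ are at least $\varphi e^{-J}$. Their total-variation distance is thus at most $1-\mathbb E_\varphi e^{-J}\le\mathbb E_\varphi J$.

Under $\varphi$, each $v_a^\top v_{a'}$ has variance at most $8/n$ and mean $\mathbf 1_{a=a'}\operatorname{tr}\Gamma_a/n$. Since $nt^{2k}\le c^{k+1}\eta^{-2k}$, it follows that
$$
\mathbb E_\varphi J\le Ct^2(1+nt^{2k})=o(1)
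$$
uniformly on $\mathcal G$.

*Step 3: moment matching.* Under $\varphi$, we have $g^\pm\sim\mathcal N(0,\Sigma^\pm/n)$ with $\Sigma^\pm=\sum_aw_a^\pm\Gamma_a$. Each $t_a^j$ is a polynomial of degree $j$ in $\lambda_a$. Thus (2) and (6) give $\|\Sigma^+-\Sigma^-\|\le Ct^k$.

Both matrices have spectrum in $[\frac12,2]$, so the divergence between the two Gaussians is at most
$$
C\|\Sigma^+-\Sigma^-\|_F^2\le Cnt^{2k}.
$$
The laws of $(Y,g^\pm)$ are therefore within $o(1)+C\eta^{-k}c^{(k+1)/2}$ in total variation. Choosing $c$ small completes the proof. ∎

### A.6 Proof of the Main Theoretical Results

**Proof of Theorem 5.4.** In Proposition 5.2(a), fix $h$ with $\varepsilon_k+Ch<\varepsilon$. Take $q=\lceil C'D^{1-1/(2k-1)}\rceil$ in part (a) and $n=\lceil C'D^{1-1/k}\rceil$ in part (b). For large $C'$, Chebyshev's inequality gives $\varepsilon$-accuracy. This also covers $k=1$.

For the lower bounds, apply Proposition 5.3 with $k-1$ in place of $k$. An $\varepsilon$-accurate predictor has $\hat f_*<-\beta$ with probability at least $2/3$ under $\pi^+$ and at most $1/3$ under $\pi^-$. It therefore does not confuse the pair. ∎

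**Proof of Theorem 5.5.** Call a prediction for basin $j$ *bad* if it misses $f_*^{(j)}$ by more than $\varepsilon\Delta^{(j)}$. Given the past, each prediction is bad with probability at most $1/3$. For trajectories, this uses that the remaining depth never increases.

By the Azuma–Hoeffding inequality, a median in round $r$ is bad with conditional probability at most $e^{-3r}$. Basin $j_*$ is eliminated only if its own median is bad or at least half of the round's medians are bad. By Markov's inequality, the total error probability is at most $3\sum_{r\ge1}e^{-3r}<1/3$. The number of predictions is
$$
\sum_{r\le\lceil\log_2m\rceil}\lceil m/2^{r-1}\rceil(54r+1)=O(m).
$$

For the lower bounds, take the pair from Proposition 5.3 with $k-1$ in place of $k$, and let $n$ be the corresponding budget, rounded down. Under $\mathbb P_0$, draw all basins independently from $\pi^-$. Under $\mathbb P_j$, draw basin $j$ from $\pi^+$ instead, which gives an $\varepsilon$-separated instance with $j_*=j$.

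Consider a successful procedure with total budget $N$. Let $\mathcal E_j$ be the event that it outputs $j$ or tries to spend more than $n$ on basin $j$. By simulating the other basins, this event can be decided at cost at most $n$ on basin $j$. Hence $\mathbb P_0(\mathcal E_j)\ge\frac23-\frac1{20}=\frac{37}{60}$.

At most $1+N/n$ of the events $\mathcal E_j$ can occur together. Therefore $N/n\ge\frac{37}{60}m-1\ge\frac7{60}m$. ∎

**Proof of Proposition 5.1.** By Lemma A.2, the expected improvement is at most the expected depth of $f|_{\mathbb R^N}$. That depth is at most $\frac12\sum_{i\le N}g_i^2$, whose mean is $\frac N{2D}\|g\|^2\le\kappa\Delta N/D$. ∎

**Proof of Proposition 6.1.** Since $\varepsilon<\varepsilon_1$, there are $1<\lambda<\lambda'<\kappa$ with $(1-\varepsilon)/\lambda>(1+\varepsilon)/\lambda'$. For a uniform unit vector $v$, let
$$
f^+(x)=-v^\top x+\tfrac\lambda2\|x\|^2,\qquad
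f^-=f^++(\lambda'-\lambda)\psi,\qquad
\psi(x)=\tfrac12(v^\top x-\delta\|x\|)_+^2 .
$$
The gradient of $\psi$ is Lipschitz, and $-\delta I\preceq\nabla^2\psi\preceq(1+\delta)^2I$ almost everywhere. So both functions belong to the class when $\delta>0$ is small.

By symmetry their minimizers lie on the line through $v$. Their depths are
$$
\frac1{2\lambda}\qquad\text{and}\qquad\frac1{2\bigl(\lambda+(\lambda'-\lambda)(1-\delta)^2\bigr)} .
$$
For small fixed $\delta$, the output laws of an $\varepsilon$-accurate algorithm on the two functions must therefore differ by at least $1/3$ in total variation.

The functions agree on $\mathbb R^N$ unless $\sum_{i\le N}v_i^2>\delta^2$, an event of probability at most $N/(\delta^2D)$. Lemma A.2 then forces $N\ge\delta^2D/3$. ∎

### A.7 Scope of the Theoretical Analysis

The results have the following limits.

(i) The trajectory lower bound concerns methods that use fresh isotropic subspaces. TuRBO and CMA-ES reuse past locations to choose directions, so only the bound on $N_{\rm any}$ is claimed for them.

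(ii) The upper bounds assume exact evaluations of a quadratic and known bounds on its curvature.

(iii) The parameters $k,\kappa,\varepsilon,b$ are fixed as $D$ grows. The boundary values $\varepsilon=\varepsilon_k$ are not resolved.

(iv) The constants are not optimized and no experiments are reported, so we make no claim about the dimension at which the separation becomes visible in practice.
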